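\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}_{\mu,L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rs}{\rho^{\star}}
\DeclareMathOperator{\re}{Re}

\title{Exact rates of stationary first-order methods\\
from finite linear matrix inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence rate of a first-order method is commonly bounded by testing a
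linear matrix inequality (LMI) whose parameters are the coefficients of the
method and a target rate $\rho$. Such a test is in general only sufficient.
We consider methods with constant coefficients, finite memory and one gradient
evaluation per iteration, applied to smooth strongly convex functions in
arbitrary dimension. We prove that, for $\rho\neq1$ and outside an explicit
hypersurface, the true worst-case rate is smaller than $\rho$ if and only if
one LMI of explicitly bounded size is feasible. Hence the worst-case rate of
every such method is algebraic over its data. For rational data and
$\rho\ne1$, it is decidable whether this rate is smaller than $\rho$. For
parametric families, this condition is semi-algebraic on compact
semi-algebraic sets that avoid $\rho=1$ and the hypersurface. The
hypersurface is a real obstruction. For Nesterov's method with step size $1/L$
and the momentum as parameter, no semi-algebraic formula describes even a dense
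subset of the valid pairs of momentum and rate. Moreover, deciding whether the
rate of a method equals $1/4$ is at least as hard as the Positivity Problem
for linear recurrence sequences.
\end{abstract}

\section{Introduction}

\paragraph{Problem statement}
For $0<\mu<L$, let $\F$ be the class of $\mu$-strongly convex functions
$f:\R^d\to\R$ with $L$-Lipschitz gradient, where $d\geq1$ is arbitrary. The
minimizer of $f$ is denoted by $x^\star$. A \emph{method of order $n$} is a
recurrence
\begin{equation}\label{eq:method}
  x_{k+n}=\sum_{i=0}^{n-1}\bigl(a_i\,x_{k+i}-b_i\,\nabla f(x_{k+i})\bigr),
  \qquad a_i,b_i\in\R,\qquad \sum_{i=0}^{n-1}a_i=1 .
\end{equation}
Gradient descent, the heavy-ball method, Nesterov's method with constant
momentum and the triple momentum method \cite{VFL} have this form, when written
in terms of the points where the gradient is evaluated. A \emph{run} is a
solution of \eqref{eq:method} for some $f\in\F$, with arbitrary starting points
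$x_0,\dots,x_{n-1}$. The \emph{worst-case rate} $\rs$ is the infimum of the
$\rho>0$ for which there is a constant $C$ such that every run satisfies
\[
  \|x_k-x^\star\|\leq C\rho^k\max_{i<n}\|x_i-x^\star\|
  \qquad\text{for all }k\geq0 .
\]

\begin{problem}[Exact rate problem]\label{prob:rate}
Given $\mu$, $L$, a method and $\rho>0$, decide whether $\rs<\rho$. When the
data depend polynomially on parameters $y=(y_1,\dots,y_t)$, describe the set
$\mathcal{E}:=\{(y,\rho)\mid\rs(y)<\rho\}$.
\end{problem}

The definition of $\rs$ quantifies over all functions, all dimensions and all
iteration counts. It is therefore not clear that Problem~\ref{prob:rate} can be
expressed in real algebraic terms, nor that $\rs$ is an algebraic number when
the data are rational.

\paragraph{Prior works}
Naldi, Safey El Din, Taylor and Wang \cite{NSTW} compute a semi-algebraic
formula for a dense subset of the feasible parameters of a generic parametric
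LMI. They apply it to LMIs arising in the analysis of first-order methods. This
raises the question that we study: when does the feasible set of one parametric
LMI describe the \emph{true} rate of a method?

Performance estimation \cite{DT,THG} gives the exact worst case after a fixed
number of iterations, by a semidefinite program that grows with this number.
The LMIs of \cite{TVL,UBTG} have a fixed size. They decide whether a quadratic
Lyapunov function of a prescribed shape exists, and so give upper bounds on
$\rs$. Upper bounds also come from the multipliers of Zames and Falb \cite{ZF}.
These were adapted to convergence rates in \cite{LRP,BLR}, and two-sided
multipliers for rates appear in \cite{Freeman,MSE,ZSC}. Our LMIs belong to this
last family, and their soundness is not new.

The closest converse result is due to Kharitenko and Scherer \cite{KS} and
concerns stability, that is, $\rho=1$. They show that the multiplier test is
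exact when neither the length of the multiplier nor the dimension is bounded.
Their proof uses duality in the frequency domain, as does \cite{ZCH}, and turns
dual solutions into trajectories. We borrow both ideas. In dimension one the
test is not exact \cite{Kharitenko}. Periodic runs of first-order methods are
constructed in \cite{GDT,GTD}, and the exact asymptotic rate of Nesterov's
acceleration is studied in \cite{PS}.

\paragraph{Contributions}
Consider the characteristic polynomials of \eqref{eq:method} on the quadratics
$\frac\mu2\|x\|^2$ and $\frac L2\|x\|^2$:
\[
  P(z):=z^n-\sum_{i<n}(a_i-\mu b_i)z^i,\qquad
  Q(z):=z^n-\sum_{i<n}(a_i-Lb_i)z^i .
\]
If $\lambda$ is a root of $PQ$, then $x_k=\lambda^k\in\CC\simeq\R^2$ is a run,
so that $\rs\geq|\lambda|$. In particular, $\rs<\rho$ never holds on the
hypersurface $P(\rho)Q(\rho)=0$. For $\ell\geq1$, Section~\ref{sec:lmi} defines
a parametric linear matrix $A_\ell$ of size $3(\ell+n+1)$, whose entries depend
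polynomially on $\rho$, $\mu$, $L$ and the $a_i,b_i$. Our main result says that
one of these matrices gives an exact test.

\begin{theorem}\label{thm:main}
Consider a method of order $n$. Let $\rho>0$ and $\varepsilon,\delta\in(0,1]$
be such that $|\log\rho|\geq\varepsilon$, and $|\lambda-\rho|\geq\delta\rho$
for every complex root $\lambda$ of $PQ$. Let
\begin{equation}\label{eq:bounds}
  K:=\Bigl\lceil n\,e^{5/\varepsilon}\log\frac{20}{\varepsilon\delta}\Bigr\rceil
  \qquad\text{and}\qquad
  \ell\geq\frac{500\,K^2}{\varepsilon^2\delta}.
\end{equation}
The following are equivalent:
\begin{enumerate}
  \item $\rs<\rho$;
  \item the LMI $A_\ell\succeq0$ is feasible at $\rho$;
  \item every run in dimension at most $2K$ satisfies
        $\rho^{-k}\|x_k-x^\star\|\to0$.
\end{enumerate}
\end{theorem}

For fixed $\varepsilon$, the size of the LMI is polynomial in $n$ and
$1/\delta$. The essential point is that \eqref{eq:bounds} does not involve
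$\rs$: the bound stays finite as $\rho$ crosses $\rs$, provided that $\rs$ is
not $0$, $1$ or a root of $PQ$. This has the following consequences.

\begin{theorem}\label{thm:algo}
For methods of the form \eqref{eq:method}, the following holds.
\begin{enumerate}
  \item The rate $\rs$ is algebraic over the field generated by $\mu$, $L$ and
        the $a_i,b_i$. If $\rs\notin\{0,1\}$, some run in finite dimension
        satisfies $\|x_k-x^\star\|=(\rs)^k\|x_0-x^\star\|\neq0$ for all $k$.
  \item There is an algorithm which, given rational data and a positive
        rational $\rho\neq1$, decides whether $\rs<\rho$. There is an algorithm
        which, given rational data such that $\rs$ is not $0$, $1$ or a root of
        $PQ$, computes $\rs$ as a real algebraic number.
  \item Let $\mu,L,a_i,b_i\in\Q[y]$, and let $\mathcal{K}$ be a compact set of
        pairs $(y,\rho)$ on which $0<\mu<L$, $\rho>0$ and
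        $(\rho-1)P(\rho)Q(\rho)\neq0$. For some $\ell$, the set
        $\mathcal{E}\cap\mathcal{K}$ consists exactly of the points of
        $\mathcal{K}$ at which $A_\ell\succeq0$ is feasible. If $\mathcal{K}$
        is given by a semi-algebraic formula over $\Q$, such a formula for
        $\mathcal{E}\cap\mathcal{K}$ can be computed.
\end{enumerate}
\end{theorem}

The restrictions concerning the roots of $PQ$ are not artefacts of the proof.
Recall that the \emph{Positivity Problem} asks whether all terms of a given
rational linear recurrence sequence are nonnegative. We know of no algorithm
for it; see \cite{OW} for the Diophantine obstacles to finding one.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
  \item Fix any $0<\mu<L$, and let $\rs(y)$ be the rate of Nesterov's method
        \[
          x_{k+2}=(1+y)\bigl(x_{k+1}-\tfrac1L\nabla f(x_{k+1})\bigr)
                  -y\bigl(x_k-\tfrac1L\nabla f(x_k)\bigr).
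        \]
        The set $\{(y,\rho)\in(0,1)^2\mid\rs(y)<\rho\}$ has no dense
        semi-algebraic subset. In particular, it is not the feasible set of any
        parametric LMI, and $y\mapsto\rs(y)$ is not semi-algebraic.
  \item The Positivity Problem reduces to deciding whether $\rs=1/4$, given
        rational $\mu$, $L$ and a rational method with $P(1/4)=0$.
\end{enumerate}
\end{theorem}

We also show that one-sided multipliers, such as those of \cite{LRP}, never give
a tight bound when $\rs\neq1$ exceeds the moduli of the roots of $PQ$
(Corollary~\ref{cor:onesided}). We do not treat the threshold $\rho=1$, nor
methods with several oracle calls per iteration, such as splitting methods. We
do not know whether the exponential dependence on $1/\varepsilon$ in
\eqref{eq:bounds} is necessary.

\paragraph{Plan of the paper}
Section~\ref{sec:prelim} introduces multipliers and the dual objects, which we
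call spirals. Section~\ref{sec:lmi} defines $A_\ell$ and proves its soundness.
Theorems~\ref{thm:main}, \ref{thm:algo} and~\ref{thm:sharp} are proved in
Sections~\ref{sec:finite}, \ref{sec:algo} and~\ref{sec:sharp}, respectively.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\T$ is the unit circle, $\rho$ is positive and different from $1$,
and
\[
  F_\rho(z):=\rho^{-2n}Q(\rho z)P(\rho/z).
\]
This is a real Laurent polynomial. On $\T$ it equals
$\rho^{-2n}Q(\rho z)\overline{P(\rho z)}$.

\subsection{Basic notions}

By translation, we assume that $x^\star=0$ and $f(0)=0$. Then
$f=\frac\mu2\|\cdot\|^2+(L-\mu)\varphi$, where $\varphi$ ranges over the convex
functions with $1$-Lipschitz gradient such that $\varphi(0)=0$ and
$\nabla\varphi(0)=0$. We call these functions \emph{admissible}. Put
\begin{equation}\label{eq:uv}
  u_k=\nabla\varphi(x_k),\qquad v_k=x_k-u_k .
\end{equation}
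Then $\nabla f(x_k)=Lu_k+\mu v_k$. If $\sigma$ denotes the shift
$(\sigma u)_k=u_{k+1}$, the recurrence \eqref{eq:method} becomes
\begin{equation}\label{eq:PQ}
  Q(\sigma)u+P(\sigma)v=0 .
\end{equation}
The next lemma is a form of the interpolation theorem of \cite{THG}, for
infinitely many points.

\begin{lemma}\label{lem:interp}
Two sequences $(u_k)$, $(v_k)$ in $\R^d$ satisfy \eqref{eq:uv} for some
admissible $\varphi$ and $x_k=u_k+v_k$ if and only if there are reals
$\alpha_k,\beta_k\geq0$ such that
\[
  \langle u_k,v_l\rangle\leq\alpha_l+\beta_k
  \quad\text{for all }k,l,\text{ with equality for }k=l .
\]
\end{lemma}

\begin{proof}
Given $\varphi$, let $\alpha_k=\varphi(x_k)-\frac12\|u_k\|^2$ and
$\beta_k=\langle u_k,v_k\rangle-\alpha_k$. The standard inequality
\[
  \varphi(x_l)\geq\varphi(x_k)+\langle u_k,x_l-x_k\rangle
  +\tfrac12\|u_l-u_k\|^2
\]
reads $\alpha_l\geq\langle u_k,v_l\rangle-\beta_k$. Replacing $x_k$ or $x_l$ by
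the origin gives $\alpha_l\geq0$ and $\beta_k\geq0$.

Conversely, let
$\psi(v)=\max\{0,\sup_k(\langle u_k,v\rangle-\beta_k)\}$. This is a closed
proper convex function with $\psi(0)=0=\min\psi$. It satisfies
$\psi(v_k)=\alpha_k$ and $u_k\in\partial\psi(v_k)$. Its Moreau envelope
$\varphi(x)=\min_v(\psi(v)+\frac12\|x-v\|^2)$ is admissible, and
$\nabla\varphi(u_k+v_k)=u_k$.
\end{proof}

\subsection{Multipliers}

\begin{definition}
A \emph{$\rho$-multiplier} is a series $M(z)=1-\sum_{j\neq0}h_jz^j$, indexed by
$j\in\Z$, such that
\[
  h_j\geq0,\qquad \sum_j h_j\rho^{j}\leq1,\qquad \sum_j h_j\rho^{-j}\leq1 .
\]
It has \emph{degree at most $\ell$} if $h_j=0$ for $|j|>\ell$. It
\emph{certifies} $\rho$ if $\re(MF_\rho)>0$ on $\T$ and all roots of $P$ have
modulus less than $\rho$.
\end{definition}

If $|\log\rho|\geq\varepsilon$, adding the two sums gives
\begin{equation}\label{eq:cosh}
  \sum_j h_j\cosh(j\varepsilon)\leq1 .
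\end{equation}

\begin{lemma}\label{lem:limit}
Let $\rho_k\to\rho$, and let $M_k$ certify $\rho_k$. A subsequence of $(M_k)$
converges, coefficientwise and uniformly on $\T$, to a $\rho$-multiplier $M$
with $\re(MF_\rho)\geq0$ on $\T$.
\end{lemma}

\begin{proof}
Since $\rho\neq1$, inequality \eqref{eq:cosh} gives
$h_j\leq2e^{-\varepsilon|j|}$ for some $\varepsilon>0$ and all large $k$.
Extract a coefficientwise limit. The convergence is uniform on $\T$ by
domination, and the limit is a $\rho$-multiplier by Fatou's lemma.
\end{proof}

\subsection{Spirals}

We say that a bounded real sequence $(c_j)_{j\in\Z}$ is \emph{dominated} by
$(\alpha,\beta)$, where $\alpha,\beta\geq0$, if
\begin{equation}\label{eq:dom}
  c_0=\alpha+\beta\qquad\text{and}\qquad
  c_j\leq\alpha\rho^j+\beta\rho^{-j}
\end{equation}
for all $j\in\Z$. In that case, every $\rho$-multiplier satisfies
\begin{equation}\label{eq:pair}
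  c_0-\sum_{j\neq0}h_jc_j\ \geq\ \alpha M(\rho)+\beta M(1/\rho)\ \geq\ 0 .
\end{equation}
The \emph{moments} of a measure $\nu$ on $[0,\pi]$ are the numbers
\[
  c_j=-\int\re\bigl(e^{\ii j\omega}F_\rho(e^{\ii\omega})\bigr)\,d\nu(\omega),
  \qquad j\in\Z .
\]
For these, the left-hand side of \eqref{eq:pair} equals
$-\int\re(MF_\rho)(e^{\ii\omega})\,d\nu(\omega)$.

\begin{definition}
A \emph{spiral of rate $\rho$} is a finitely supported probability measure on
$[0,\pi]$ whose moments are not all zero and are dominated by some pair
$(\alpha,\beta)$.
\end{definition}

\begin{lemma}\label{lem:spiral}
If there is a spiral of rate $\rho$ with $r$ atoms, then some run in dimension
$2r$ satisfies $\|x_k\|=\rho^k\|x_0\|\neq0$ for all $k$. In particular,
$\rs\geq\rho$.
\end{lemma}

\begin{proof}
Let the atoms be $\omega_i$, with masses $\nu_i$, and let
$\lambda_i=\rho e^{\ii\omega_i}$. In $\CC^r\simeq\R^{2r}$, define
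\[
  u_k=\rho^{-n}\bigl(\sqrt{\nu_i}\,P(\lambda_i)\lambda_i^k\bigr)_{i\leq r},
  \qquad
  v_k=-\rho^{-n}\bigl(\sqrt{\nu_i}\,Q(\lambda_i)\lambda_i^k\bigr)_{i\leq r}.
\]
These sequences satisfy \eqref{eq:PQ}, and
$\langle u_k,v_l\rangle=\rho^{k+l}c_{l-k}\leq\alpha\rho^{2l}+\beta\rho^{2k}$,
with equality for $k=l$. By Lemma~\ref{lem:interp}, $x_k=u_k+v_k$ is a run.
Clearly $\|x_k\|=\rho^k\|x_0\|$. Some moment is nonzero, so $u_0\neq0$ and
$\|x_0\|^2=\|u_0\|^2+\|v_0\|^2+2c_0>0$.
\end{proof}

\section{Certificates given by LMIs}\label{sec:lmi}

\subsection{The parametric linear matrix}

Fix $\ell\geq1$. We introduce variables $h_j$ for $|j|\leq\ell$, and write
$\widetilde M(z)=h_0-\sum_{0<|j|\leq\ell}h_jz^j$. Let $X$ and $Y$ be symmetric
matrices of variables, of sizes $\ell+n+1$ and $n$. We impose the identity
\[
  \sum_{i,k}X_{i,k}\,z^{k-i}
  =\re\bigl(\widetilde M(z)Q(\rho z)P(\rho/z)\bigr)-1\qquad(z\in\T).
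\]
It prescribes the sum of each diagonal of $X$, and we use it to eliminate the
variables in the first row and column of $X$. Let $C_P$ be the companion matrix
of $P$. We define $A_\ell$ as the block diagonal matrix with blocks
\[
  h_j\ \ (0<|j|\leq\ell),\quad
  \rho^\ell\widetilde M(\rho),\quad \rho^\ell\widetilde M(1/\rho),\quad
  X,\quad Y,\quad \rho^2Y-C_P^TYC_P-I_n .
\]
It has size $3(\ell+n+1)$. It is affine in the variables, and polynomial over
$\Q$ in $\rho,\mu,L,a_i,b_i$.

\begin{lemma}\label{lem:lmi}
The LMI $A_\ell\succeq0$ is feasible at $\rho$ if and only if some multiplier
of degree at most $\ell$ certifies $\rho$.
\end{lemma}

\begin{proof}
By Stein's theorem, the last two blocks can be made positive semidefinite
exactly when the roots of $P$ have modulus less than $\rho$. By the
Fej\'er--Riesz theorem, $X$ can be made positive semidefinite exactly when
$\rho^{2n}\re(\widetilde MF_\rho)\geq1$ on $\T$. In that case
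$\widetilde M\neq0$, so nonnegativity of the scalar blocks forces $h_0>0$, and
$\widetilde M/h_0$ is a multiplier. Conversely, if $M$ certifies $\rho$, take
for $\widetilde M$ a large multiple of $M$.
\end{proof}

\subsection{Soundness}

The following is a version of the multiplier test of
\cite{BLR,Freeman,MSE,ZSC}. We include a proof, by the homotopy argument of
\cite{MR}, because we need the strict inequality.

\begin{proposition}\label{prop:sound}
If a multiplier, of finite degree or not, certifies $\rho$, then $\rs<\rho$.
\end{proposition}

\begin{proof}
Sequences are extended by zero to $k<0$. Let $\mathcal{H}$ be the space of
sequences in $\R^d$ with $\|x\|_\rho^2:=\sum_k\rho^{-2k}\|x_k\|^2<\infty$. For
an admissible $\varphi$, with $u,v$ given by \eqref{eq:uv}, consider the forced
recurrence
\begin{equation}\label{eq:forced}
  \bigl(Q(\sigma)u+P(\sigma)v\bigr)_{k-n}=w_k\qquad(k\geq0).
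\end{equation}
As $P$ and $Q$ are monic, it determines $x_k$ from $w_0,\dots,w_k$. The
constants $C_1,C_2,C_3$ below depend neither on $d$ nor on $\varphi$.

\emph{An a priori bound.} Suppose that $x\in\mathcal{H}$. Let
$c_j=\sum_k\rho^{-2k-j}\langle u_k,v_{k+j}\rangle$. Summing the inequalities of
Lemma~\ref{lem:interp} shows that $(c_j)$ is dominated by
$(\sum_k\rho^{-2k}\alpha_k,\sum_k\rho^{-2k}\beta_k)$. Write
$\hat u(z)=\sum_ku_k(\rho z)^{-k}$ for $z\in\T$, and likewise for $v$ and $w$.
By Parseval's identity, \eqref{eq:pair} says that
$\re\int_\T\hat u^*M\hat v\geq0$. On the other hand, \eqref{eq:forced} gives
\[
  \hat v=-\frac{Q(\rho z)}{P(\rho z)}\,\hat u
         +\frac{(\rho z)^n}{P(\rho z)}\,\hat w ,
\]
and $\re(M(z)Q(\rho z)/P(\rho z))$ has a positive minimum on $\T$. Hence
$\|u\|_\rho^2$ is at most a constant times $\|u\|_\rho\|w\|_\rho$. It follows
that $\|x\|_\rho\leq C_1\|w\|_\rho$.

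\emph{Homotopy.} For $\tau\in[0,1]$, the function $\tau\varphi$ is admissible.
For this function, \eqref{eq:forced} reads
\[
  \bigl(P(\sigma)x+\tau(Q-P)(\sigma)\nabla\varphi(x)\bigr)_{k-n}=w_k .
\]
Call $\tau$ good if $x\in\mathcal{H}$ whenever $w\in\mathcal{H}$. The value $0$
is good, by the assumption on the roots of $P$. Let $\|\cdot\|_{\rho,T}$ denote
the norm of the truncation to $k\leq T$. If $\tau$ is good, truncating $w$ and
using the a priori bound gives $\|x\|_{\rho,T}\leq C_1\|w\|_{\rho,T}$ for every
$w$ and $T$. A solution for $\tau'$ is a solution for $\tau$ with a modified
right-hand side. It therefore satisfies
\[
  \|x\|_{\rho,T}\leq C_1\|w\|_{\rho,T}+C_2|\tau'-\tau|\,\|x\|_{\rho,T}.
\]
So $\tau'$ is good if $C_2|\tau'-\tau|\leq1/2$. After finitely many steps, we
find that $1$ is good.

\emph{Conclusion.} A run solves \eqref{eq:forced} with $w_k=0$ for $k\geq n$,
and with $w_0,\dots,w_{n-1}$ bounded by a constant times $\max_{i<n}\|x_i\|$.
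Let $R_k=\sum_{j\geq k}\rho^{-2j}\|x_j\|^2$. Applying the above to the run
started at time $k$ gives $R_k<\infty$ and $R_k\leq C_3(R_k-R_{k+n})$, where
$C_3>1$. Thus $R_{k+n}\leq(1-1/C_3)R_k$, and
$\rs\leq\rho\,(1-1/C_3)^{1/(2n)}<\rho$.
\end{proof}

\section{Proof of finiteness}\label{sec:finite}

\subsection{Principles}

Suppose that the roots of $PQ$ have modulus less than $\rho$, but that no
multiplier of degree at most $\ell$ certifies $\rho$. Duality provides a
measure $\nu$ whose moments satisfy \eqref{eq:dom} for $|j|\leq\ell$. We show
that the infinitely many remaining inequalities then hold automatically.
\begin{enumerate}
  \item By \eqref{eq:cosh}, multipliers are bounded on an annulus that does not
        depend on $\ell$. This bounds the number of atoms of $\nu$
        independently of $\ell$. Moreover, no atom is close to $0$.
  \item A sum of few oscillations, none of them slow, cannot be small from
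        above without being small in absolute value. This bounds the moments in
        terms of $\alpha$ alone, and also in terms of $\beta$ alone. For large
        $|j|$, the right-hand side of \eqref{eq:dom} then exceeds $|c_j|$.
\end{enumerate}

\subsection{Counting contact frequencies}

\begin{lemma}\label{lem:contacts}
Let $\rho,\varepsilon,\delta,K$ be as in Theorem~\ref{thm:main}, and assume
that all roots of $PQ$ have modulus less than $\rho$. Let $M$ be a
$\rho$-multiplier, and suppose that $W(\omega):=\re(MF_\rho)(e^{\ii\omega})$
has minimum $W_0\leq0$ on $[0,\pi]$. Then $W$ has at most $K$ minimizers in
$[0,\pi]$, and all of them exceed $\kappa:=\varepsilon\delta/(2\pi n)$.
\end{lemma}

\begin{proof}
Let $\rho p_i$ and $\rho q_i$ be the roots of $P$ and $Q$. Then
\[
  F_\rho(z)=\prod_{i=1}^n(1-p_iz)(1-q_i/z),\qquad
  |p_i|,|q_i|<1,\qquad |1-p_i|,|1-q_i|\geq\delta .
\]
Since $P$ and $Q$ are monic and have no root in $[\rho,\infty)$, the number
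$F_\rho(1)$ is positive. Hence $F_\rho(1)\geq\delta^{2n}$.

By \eqref{eq:cosh}, $|M-1|\leq1/\cosh\varepsilon$ on $\T$. As
$\varepsilon\leq1$, this gives
\[
  M(1)\geq\varepsilon^2/3,\qquad
  |\arg M|\leq\arcsin(1/\cosh\varepsilon)<(\pi-\varepsilon)/2
  \quad\text{on }\T .
\]
For the last inequality, note that the derivative of $\arcsin(1/\cosh s)$ is
$-1/\cosh s<-1/2$ on $(0,1]$. Now let $0\leq\omega\leq\kappa$. Each of the $2n$
factors of $F_\rho(e^{\ii\omega})$, divided by its value at $\omega=0$, lies
within $\kappa/\delta$ of $1$. The argument of this ratio is thus at most
$\pi\kappa/(2\delta)=\varepsilon/(4n)$ in absolute value. So
$|\arg F_\rho(e^{\ii\omega})|\leq\varepsilon/2$, and $W(\omega)>0\geq W_0$. This
proves the second claim.

For the first claim, consider
\[
  g(\omega)=\tfrac12\bigl((MF_\rho)(e^{\ii\omega})
            +(MF_\rho)(e^{-\ii\omega})\bigr)-W_0 ,
\]
which is holomorphic on the strip $|\operatorname{Im}\omega|<\varepsilon$. For
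$e^{-\varepsilon}\leq|z|\leq e^\varepsilon$, we have $|M(z)|\leq3$ by
\eqref{eq:cosh}, and $|F_\rho(z)|\leq4^{2n}$. Hence $|g|\leq6\cdot4^{2n}$ on the
strip, whereas $g(0)\geq\varepsilon^2\delta^{2n}/3$. The map
$\omega\mapsto\tanh(\pi\omega/(4\varepsilon))$ sends the strip conformally onto
the unit disc and fixes $0$. For $\omega\in(0,\pi]$,
\[
  -\log\tanh\frac{\pi\omega}{4\varepsilon}
  \geq2e^{-\pi^2/(2\varepsilon)}\geq2e^{-5/\varepsilon}.
\]
If $g$ has $r$ distinct zeros in $(0,\pi]$, Jensen's inequality therefore gives
\[
  2re^{-5/\varepsilon}\leq\log\frac{\sup|g|}{g(0)}
  \leq\log\frac{18\cdot4^{2n}}{\varepsilon^2\delta^{2n}}
  \leq2n\log\frac{20}{\varepsilon\delta}.
\]
Thus $r\leq K$.
\end{proof}

\subsection{One-sided bounds on power sums}

The estimates \eqref{eq:oneside} and \eqref{eq:growth} below are elementary
forms of Tur\'an's power sum inequalities \cite{Turan}.

\begin{lemma}\label{lem:power}
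Let $0<\kappa\leq\pi$ and $0<\varepsilon\leq|\log\rho|$. Let
\[
  c_j=\sum_{i=1}^K\re\bigl(\gamma_ie^{\ii j\omega_i}\bigr),\qquad
  \gamma_i\in\CC,\quad\omega_i\in[\kappa,\pi],
\]
and let $N\geq\max(144K^2/\varepsilon^2,\,4\pi K/\kappa)$ be an integer.
Suppose that $\alpha,\beta\geq0$ satisfy \eqref{eq:dom} for $|j|\leq3N$. Then
they satisfy \eqref{eq:dom} for all $j\in\Z$. Moreover, if $\alpha\beta=0$,
then $c_j=0$ for all $j$.
\end{lemma}

\begin{proof}
Exchanging $(\rho,\alpha,\beta)$ with $(1/\rho,\beta,\alpha)$ if necessary, we
assume that $\rho\leq e^{-\varepsilon}$. For $s\geq N$, we have
$3K\log(4s)\leq6K\sqrt s\leq\varepsilon s/2$. Hence
\begin{equation}\label{eq:expwins}
  2(4s)^{2K}\leq\rho^{-s/2}\qquad(s\geq N).
\end{equation}

\emph{From upper bounds to two-sided bounds.} Let
$d_i=\lceil\pi/(2\omega_i)\rceil$. Then $d_i\leq\pi/\kappa$ and
$\pi/2\leq d_i\omega_i\leq3\pi/2$. The polynomial
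\[
  \prod_{i=1}^K\bigl(1-2\cos(d_i\omega_i)z^{d_i}+z^{2d_i}\bigr)=\sum_lr_lz^l
\]
therefore has nonnegative coefficients, with $r_0=1$ and $\sum_lr_l\leq4^K$.
Its degree $D$ is at most $2\pi K/\kappa\leq N/2$. It vanishes at every
$e^{\pm\ii\omega_i}$, so $\sum_lr_lc_{j+l}=0$ for all $j$. Consequently,
\begin{equation}\label{eq:oneside}
  |c_j|\leq4^K\max\{0,c_j,c_{j+1},\dots,c_{j+D}\}.
\end{equation}

\emph{Polynomial growth.} Let $S=\max_{|j-N|\leq2K}|c_j|$. We claim that
\begin{equation}\label{eq:growth}
  |c_{N\pm s}|\leq(2s)^{2K}S\qquad(s\geq1).
\end{equation}
Let $\zeta_1,\dots,\zeta_{2K}$ list the numbers $e^{\pm\ii\omega_i}$. By
Newton's interpolation formula, the remainder of $z^s$ modulo
$\prod_l(z-\zeta_l)$ is $\sum_{r<2K}\eta_r\prod_{l\leq r}(z-\zeta_l)$. Here
$\eta_r$ is the complete homogeneous symmetric polynomial of degree $s-r$ in
$\zeta_1,\dots,\zeta_{r+1}$, so that $|\eta_r|\leq\binom sr$. The absolute
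values of the coefficients of the remainder thus sum to at most
$\sum_{r<2K}(2s)^r\leq(2s)^{2K}$. The operator $\prod_l(\sigma-\zeta_l)$
annihilates both $(c_{N+j})_j$ and $(c_{N-j})_j$, and \eqref{eq:growth}
follows.

\emph{A bound in terms of $\beta$ alone.} We have $2K\leq N/2$. When
$|j-N|\leq2K$, all indices in \eqref{eq:oneside} thus lie in $[N/2,2N]$, where
\eqref{eq:dom} is known to hold. Hence
\[
  S\leq4^K\bigl(\alpha\rho^{N/2}+\beta\rho^{-2N}\bigr).
\]
By \eqref{eq:growth}, $\alpha\leq c_0\leq(2N)^{2K}S$. With \eqref{eq:expwins},
this gives $4^K\alpha\rho^{N/2}\leq S/2$. Therefore
\begin{equation}\label{eq:Sbeta}
  S\leq2\cdot4^K\beta\rho^{-2N}.
\end{equation}

\emph{Conclusion.} Let $j>3N$ and $s=j-N$, so that $s/2+2N\leq j$. By
\eqref{eq:growth}, \eqref{eq:Sbeta} and \eqref{eq:expwins},
\[
  |c_j|\leq2(4s)^{2K}\beta\rho^{-2N}\leq\beta\rho^{-s/2-2N}\leq\beta\rho^{-j}.
\]
If $\beta=0$, then $S=0$, and all $c_j$ vanish by \eqref{eq:growth}. The same
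argument, applied to $(c_{-j})_j$ with $\alpha$ and $\beta$ exchanged, covers
the indices $j<-3N$ and the case $\alpha=0$.
\end{proof}

\subsection{From infeasibility to spirals}

\begin{proposition}\label{prop:alt}
Let $\rho,\varepsilon,\delta,K,\ell$ be as in Theorem~\ref{thm:main}, and
assume that all roots of $PQ$ have modulus less than $\rho$. If
$A_\ell\succeq0$ is infeasible at $\rho$, there is a spiral of rate $\rho$ with
at most $K$ atoms, whose moments are dominated by a pair with $\alpha>0$ and
$\beta>0$.
\end{proposition}

\begin{proof}
The $\rho$-multipliers of degree at most $\ell$ form a polytope $\mathcal{M}$.
Write $W_M(\omega)=\re(MF_\rho)(e^{\ii\omega})$, and let
\[
  W_0=\max_{M\in\mathcal{M}}\ \min_{\omega\in[0,\pi]}W_M(\omega)
\]
be attained at $M_0$. By Lemma~\ref{lem:lmi}, $W_0\leq0$. By the minimax
theorem, there is a probability measure $\nu$ on $[0,\pi]$ such that
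\begin{equation}\label{eq:minimax}
  \int W_M\,d\nu\leq W_0\qquad\text{for all }M\in\mathcal{M}.
\end{equation}
Taking $M=M_0$ shows that $\nu$ is supported on the minimizers of $W_{M_0}$. By
Lemma~\ref{lem:contacts}, $\nu$ consists of at most $K$ atoms, all in
$[\kappa,\pi]$. Its moments $c_j$ are not all zero, because $F_\rho$ does not
vanish on $\T$, the number $F_\rho(-1)$ is real, and distinct exponentials are
linearly independent.

By \eqref{eq:minimax}, the linear program
\[
  \max\Bigl\{\sum_{0<|j|\leq\ell}h_jc_j\ \Bigm|\
  h\geq0,\ \sum_jh_j\rho^j\leq1,\ \sum_jh_j\rho^{-j}\leq1\Bigr\}
\]
has value at most $c_0+W_0\leq c_0$. Its dual provides $\alpha,\beta\geq0$ with
$\alpha+\beta\leq c_0$ and $c_j\leq\alpha\rho^j+\beta\rho^{-j}$ for
$0<|j|\leq\ell$. After increasing $\alpha$, we may assume that
$\alpha+\beta=c_0$.

Let $N=\lceil144K^2/(\varepsilon^2\delta)\rceil$. Then $3N\leq\ell$. Since
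$n\leq K$, we also have $4\pi K/\kappa=8\pi^2nK/(\varepsilon\delta)\leq N$.
Lemma~\ref{lem:power} now shows that $(c_j)$ is dominated by $(\alpha,\beta)$
and that $\alpha\beta\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statement 2 implies statement 1 by Lemma~\ref{lem:lmi} and
Proposition~\ref{prop:sound}. Statement 1 implies statement 3 by the definition
of $\rs$. Suppose that statement 2 fails. If $PQ$ has a root $\lambda$ with
$|\lambda|\geq\rho$, the planar run $x_k=\lambda^k$ violates statement 3.
Otherwise, Proposition~\ref{prop:alt} and Lemma~\ref{lem:spiral} give a run
that violates it.
\end{proof}

The positivity of $\alpha$ and $\beta$ has a further consequence. Call a
multiplier \emph{one-sided} if $h_j=0$ for all $j>0$, or for all $j<0$.

\begin{corollary}\label{cor:onesided}
Assume that all roots of $PQ$ have modulus less than $\rho\neq1$. If a
one-sided $\rho$-multiplier $M$ satisfies $\re(MF_\rho)\geq0$ on $\T$, then
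$\rs<\rho$. Consequently, if $\rs\neq1$ exceeds the moduli of the roots of
$PQ$, the infimum of the rates certified by one-sided multipliers is strictly
larger than $\rs$.
\end{corollary}

\begin{proof}
As $M$ is one-sided, the sums $\sum_jh_j\rho^j$ and $\sum_jh_j\rho^{-j}$ cannot
both equal $1$. So $M(\rho)+M(1/\rho)>0$. If $\rs\geq\rho$, every $A_\ell$ is
infeasible at $\rho$, and Proposition~\ref{prop:alt} gives a spiral $\nu$ with
$\alpha,\beta>0$. Then \eqref{eq:pair} yields $\int\re(MF_\rho)\,d\nu<0$, a
contradiction. If the infimum in the second claim were $\rs$,
Lemma~\ref{lem:limit} would give such a multiplier for $\rho=\rs$, which the
first claim excludes.
\end{proof}

\section{Algorithms for exact rates}\label{sec:algo}

We use quantifier elimination over the reals \cite[Ch.~14]{BPR}. The algorithm
of \cite{NSTW} is designed for inputs of this shape, but it requires genericity
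assumptions, which we do not claim for $A_\ell$. For rational data, we define
two routines.

\begin{itemize}
  \item \textsc{RateBelow}. Input: a positive rational $\rho\neq1$.
        If $P(\rho)Q(\rho)=0$, return \texttt{false}. Otherwise, find rational
        $\varepsilon,\delta$ and an integer $\ell$ satisfying the assumptions
        of Theorem~\ref{thm:main}. Return \texttt{true} if $A_\ell\succeq0$ is
        feasible at $\rho$, and \texttt{false} if not.
  \item \textsc{ExactRate}. Enumerate the rational intervals
        $[r_1,r_2]\subset(0,\infty)$ that contain neither $1$ nor a root of
        $PQ$, until \textsc{RateBelow} returns \texttt{false} on $r_1$ and
        \texttt{true} on $r_2$. Find $\varepsilon,\delta,\ell$ that are valid
        on the whole interval. Eliminate the variables from $A_\ell\succeq0$,
        keeping $\rho$ as a parameter. Return the infimum of the feasible
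        $\rho\in[r_1,r_2]$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
We start with statement 3. The roots of the monic polynomial $PQ$ depend
continuously on $y$. By compactness, one pair $(\varepsilon,\delta)$ is valid
on all of $\mathcal{K}$, and Theorem~\ref{thm:main} gives the required $\ell$.
If $\mathcal{K}$ is semi-algebraic over $\Q$, the condition on a rational
$\delta$ is a first-order sentence. So is the condition that
$\max(\rho,1/\rho)\geq1+2\varepsilon$ on $\mathcal{K}$, which implies
$|\log\rho|\geq\varepsilon$ for $\varepsilon\leq1$. A valid pair is thus found
by enumeration. Quantifier elimination applied to $A_\ell\succeq0$ then gives
the formula.

For statement 2, \textsc{RateBelow} is correct by Theorem~\ref{thm:main} and
because $\rs\geq\rho$ when $\rho$ is a root of $PQ$. If $\rs$ is not $0$, $1$
or a root of $PQ$, the enumeration in \textsc{ExactRate} stops, with
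$r_1\leq\rs<r_2$. By Theorem~\ref{thm:main}, the feasible values of $\rho$ in
$[r_1,r_2]$ form the interval $(\rs,r_2]$. The output is therefore $\rs$.

For statement 1, let $\mathbb{K}$ be the field generated by the data. The
numbers $0$, $1$ and the roots of $PQ$ are algebraic over $\mathbb{K}$. In the
remaining case, choose $r_1,r_2$ and $\ell$ as above. By quantifier
elimination, $(\rs,r_2]$ is defined by sign conditions on polynomials in
$\mathbb{K}[\rho]$. Its endpoint $\rs$ is then a root of a nonzero one.
Finally, let $\rs\notin\{0,1\}$. If some root $\lambda$ of $PQ$ has modulus
$\rs$, take the run $\lambda^k$. Otherwise, all roots have smaller modulus.
Every $A_\ell$ is infeasible at $\rho=\rs$ by Proposition~\ref{prop:sound}, and
we apply Proposition~\ref{prop:alt} and Lemma~\ref{lem:spiral}.
\end{proof}

\section{The exceptional hypersurface}\label{sec:sharp}

\subsection{Nesterov's method}

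Near the hypersurface $P(\rho)=0$, spirals may turn arbitrarily slowly. We
construct a semi-algebraic curve inside $\mathcal{E}$ that approaches the
exterior of $\mathcal{E}$ faster than any power.

\begin{proof}[Proof of Theorem~\ref{thm:sharp} (1)]
Let $\mathcal{E}$ be the set in the statement, and let $\theta=1-\mu/L$. Here
$Q=z^2$ and $P=z^2-\theta(1+y)z+\theta y$. We use the semi-algebraic
coordinates $(B,\rho)$, where $B=\theta y/\rho^2$. Then
\[
  F_\rho(z)=1-Az+Bz^2,\qquad A=\theta/\rho+\rho B .
\]
The series $M=1-\rho/z$ is a one-sided $\rho$-multiplier. For $z\in\T$, we have
$\re(MF_\rho)(z)=W(\re z)$, where
\begin{equation}\label{eq:W}
  W(X)=2BX^2-(\rho+\theta/\rho+2\rho B)X+1+\theta-(1-\rho^2)B .
\end{equation}

\emph{A curve inside $\mathcal{E}$.} The identity $W(X)=2B(X-\xi)^2$ holds if
\begin{equation}\label{eq:curve}
  B=\frac{1+\theta}{1-\rho^2+2\xi^2},\qquad
  (\rho^2+\theta)(1-\rho^2+2\xi^2)-2\rho(1+\theta)(2\xi-\rho)=0 .
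\end{equation}
At $\xi=1$, the left-hand side of the second equation equals
\[
  (1-\rho)\bigl(\theta(3-\rho)-\rho(4-\rho-\rho^2)\bigr).
\]
This is positive at some $r_1>0$ close to $0$, and negative at some $r_2<1$
close to $1$. For $\xi<1$ close to $1$, let $\rho(\xi)$ be the smallest
solution in $[r_1,r_2]$, and let $B(\xi)$ be given by \eqref{eq:curve}. These
functions are bounded and semi-algebraic, so they have limits as $\xi\to1$. If
$\rho_0$ is the limit of $\rho(\xi)$, then
\[
  B(\xi)\to\frac{1+\rho_0}{3-\rho_0}\in(0,1),\qquad
  y\to\frac{\rho_0(1+\rho_0)}{4-\rho_0-\rho_0^2}\in(0,1).
\]
From now on, $\xi<1$ is close enough to $1$. On the curve we have $0<B<1$,
$A>0$ and
\begin{equation}\label{eq:F1}
  1-A+B=\frac{W(1)}{1-\rho}=\frac{2B(1-\xi)^2}{1-\rho}>0 .
\end{equation}
So the roots of $z^2-Az+B$ lie in the open unit disc. Equivalently, the roots
of $P$ have modulus less than $\rho$. By Corollary~\ref{cor:onesided}, the
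point $(B(\xi),\rho(\xi))$ lies in $\mathcal{E}$. By Theorem~\ref{thm:main},
some multiplier certifies $\rho(\xi)$ at this point. It still does so after a
small change of $B$. Hence
\[
  \Delta(\xi):=\inf\bigl\{s>0\bigm|
  (B(\xi)-s,\rho(\xi))\notin\overline{\mathcal{E}}\bigr\}>0 .
\]

\emph{Spirals close to the curve.} Fix an integer $r\geq2$, and consider the
point $(B(\xi)-s,\rho(\xi))$ with $s=(1-\xi)^r$. Let $\omega=\arccos\xi$, and
let $c_j$ be the moments, at this point, of the Dirac mass at $\omega$. On the
curve, \eqref{eq:W} gives $A=4B\xi-\rho(1+B)$, and
\[
  -\re F_\rho(e^{\ii\omega})=-(1-A+B)+(1-\xi)\bigl(2B(1+\xi)-A\bigr).
\]
Together with \eqref{eq:F1} and \eqref{eq:W}, this shows that at the perturbed
point
\[
  c_0=\rho(1+B)(1-\xi)+O\bigl((1-\xi)^2\bigr),\qquad
  c_0-\rho c_{-1}=-W(\xi)=s\,(2\xi^2-2\rho\xi-1+\rho^2).
\]
The last factor tends to $(1-\rho_0)^2>0$. Put
\[
  \beta=\frac{c_0-\rho c_{-1}}{1-\rho^2},\qquad\alpha=c_0-\beta .
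\]
As $\xi\to1$, these numbers are positive, of orders $\omega^{2r}$ and
$\omega^2$ respectively. Since $\rho\leq r_2<1$, for $\xi$ close enough to $1$
we get
\begin{equation}\label{eq:open}
  \min(\alpha,\beta)\,\rho^{-\pi/\omega}>|F_\rho(e^{\ii\omega})| .
\end{equation}

We claim that \eqref{eq:open} alone implies that $(c_j)$ is dominated by
$(\alpha,\beta)$. Let $d_j=\alpha\rho^j+\beta\rho^{-j}-c_j$. For
$|j|\geq\pi/\omega$, we have $d_j>0$ by \eqref{eq:open}. By the choice of
$\alpha$ and $\beta$, we have $d_0=d_{-1}=0$. Moreover,
\[
  g_j:=d_{j+1}-2\xi d_j+d_{j-1}
  =(\rho+1/\rho-2\xi)(\alpha\rho^j+\beta\rho^{-j})>0 .
\]
Solving this recurrence gives
\[
  d_j=\sum_{i=0}^{j-1}\frac{\sin((j-i)\omega)}{\sin\omega}\,g_i\quad(j\geq1),
  \qquad
  d_j=\sum_{i=j+1}^{-1}\frac{\sin((i-j)\omega)}{\sin\omega}\,g_i\quad(j\leq-2).
\]
Both sums are nonnegative for $|j|<\pi/\omega$, which proves the claim. By
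Lemma~\ref{lem:spiral}, a point satisfying \eqref{eq:open} is not in
$\mathcal{E}$. For fixed $\omega$, condition \eqref{eq:open} is open in
$(B,\rho)$. So our point is not in $\overline{\mathcal{E}}$ either.

\emph{Conclusion.} For every $r\geq2$, we have shown that
$0<\Delta(\xi)\leq(1-\xi)^r$ when $\xi$ is close enough to $1$. If
$\mathcal{E}$ had a dense semi-algebraic subset, then $\overline{\mathcal{E}}$
and $\Delta$ would be semi-algebraic. The function $T\mapsto1/\Delta(1-1/T)$
would then be semi-algebraic and grow faster than every power of $T$. This is
impossible \cite[Prop.~2.6.1]{BCR}.
\end{proof}

\subsection{Perturbations of the triple momentum method}

For the triple momentum method \cite{VFL}, the function $\re(MF_\rho)$ vanishes
identically on $\T$ when $M=1-\rho/z$. We perturb this example so that the only
possible multiplier has a prescribed linear recurrence sequence as its
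coefficients.

\begin{proof}[Proof of Theorem~\ref{thm:sharp} (2)]
Fix $\rho=1/4$. Shift the given sequence by two places, and multiply its $j$-th
term by $\eta^j$, for a small rational $\eta>0$. An exponential bound on the
terms is computable from the recurrence. We thus obtain effectively a rational
function $S(z)=\sum_{j\geq2}s_jz^j$ with $\sum_j4^j|s_j|\leq1/100$, and we have
to decide whether all $s_j$ are nonnegative.

\emph{The method.} Put $s_1=0$, $m=1+S(\rho)$, and
$e_j=\sum_{i\geq j}\rho^{i-j}s_i$ for $j\geq1$. Then $e_j-\rho e_{j+1}=s_j$.
With $E(z)=1-\sum_{j\geq1}e_jz^j$, we get
\[
  M_1(z):=(1-\rho/z)E(z)=m-\rho/z-S(z).
\]
So $E\in\Q(z)$. Also $\sum_j4^j|e_j|\leq\frac{16}{15}\cdot\frac1{100}$, and
hence $|E-1|<1/50$ for $|z|\leq4$. Write $E=E_1/E_2$ in lowest terms, with
$E_1(0)=E_2(0)=1$. Neither polynomial vanishes for $|z|\leq4$. Let
\[
  p(z)=(1-z)(1-\rho z)E_2(z),\qquad q(z)=(1+z)E_1(z),
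\]
let $n$ be the larger of their degrees, and set $P(z)=z^np(\rho/z)$ and
$Q(z)=z^nq(\rho/z)$. These polynomials are monic, their roots have modulus at
most $\rho$, and $P(\rho)=0$. Let $\mu=P(1)$ and $L=Q(1)$. Then $\mu>0$ and
$L/\mu=E(\rho)/(1-\rho)^2>1$. The identities
\[
  z^n-\sum_{i<n}a_iz^i=\frac{LP-\mu Q}{L-\mu},\qquad
  \sum_{i<n}b_iz^i=\frac{Q-P}{L-\mu}
\]
define a rational method with characteristic polynomials $P$ and $Q$. It
satisfies $\rs\geq\rho$.

For $1/2<\tau\leq1$, let $M_\tau(z)=(1-\tau\rho/z)E(\tau z)$. We have
$F_{\rho/\tau}(z)=p(\tau z)q(\tau/z)$. On $\T$, this gives
\begin{equation}\label{eq:flat}
  M_\tau F_{\rho/\tau}
  =(1-\tau z)(1+\tau/z)\,\bigl|(1-\tau\rho z)E_1(\tau z)\bigr|^2,
  \qquad \re\bigl((1-\tau z)(1+\tau/z)\bigr)=1-\tau^2 .
\end{equation}

\emph{Suppose that all $s_j$ are nonnegative.} Then so are the $e_j$. Let
$\tau<1$. The constant term of $M_\tau$ is positive. Its other coefficients are
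$-\tau\rho$ and $-\tau^j(e_j-\tau^2\rho e_{j+1})\leq-\tau^js_j\leq0$.
Furthermore,
\[
  M_\tau(\rho/\tau)=(1-\tau^2)E(\rho)>0,\qquad
  M_\tau(\tau/\rho)=(1-\rho^2)E(4\tau^2)>0 .
\]
By \eqref{eq:flat}, a positive multiple of $M_\tau$ therefore certifies
$\rho/\tau$. Letting $\tau\to1$ in Proposition~\ref{prop:sound} gives
$\rs=\rho$.

\emph{Suppose that $\rs=\rho$.} By Theorem~\ref{thm:main}, every number in
$(\rho,1)$ is certified by some multiplier. By Lemma~\ref{lem:limit}, there is
a $\rho$-multiplier $M=1-\sum_jh_jz^j$ with $\re(MF_\rho)\geq0$ on $\T$. The
function
\[
  w(z)=\frac{m-\rho z-\rho/z}{|(1-\rho z)E_1(z)|^2}
\]
is positive on $\T$. Its numerator equals $M_1+S-\rho z$. By \eqref{eq:flat}
with $\tau=1$, the product $wF_\rho$ agrees on $\T$ with
\[
  G(z)=\Bigl(\frac1z-z\Bigr)\frac{M_1+S-\rho z}{M_1}
      =\frac1z-z+\frac{zR(z)}{1-4z},
  \qquad R(z):=\frac{(1-z^2)(1-4S(z)/z)}{E(z)} .
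\]
The function $R=\sum_lr_lz^l$ is holomorphic for $|z|<4$, with $r_0=1$ and
$|R|<3$ on $\T$. By Cauchy's estimates, $\sum_{l\geq1}|r_l|4^{-l}<1$. Hence
$\alpha:=R(\rho)/4>0$, and the Laurent expansion $\sum_{i\geq-1}g_iz^i$ of $G$
at $0$ satisfies
\[
  g_{-1}=1,\qquad g_0=g_1=0,\qquad
  g_i=4^{i-1}\sum_{l<i}r_l4^{-l}>0\quad(i\geq2).
\]
The poles of $G$ in the unit disc are $0$ and $\rho$. By the residue theorem,
the mean of $z^jG$ over $\T$ is $g_{-j}-\alpha\rho^j$, where $g_i=0$ for
$i<-1$. So the mean of the nonnegative function $w\re(MF_\rho)$ equals
\[
  -\alpha M(\rho)-\sum_{j\neq0}h_jg_{-j}\leq0 .
\]
It follows that $\re(MF_\rho)=0$ on $\T$, that $M(\rho)=0$, and that $h_j=0$
for $j\leq-2$. The function $zM(z)$ is then holomorphic for $|z|<4$ and
vanishes at $\rho$. Since $zM_1=(z-\rho)E$, the quotient $M/M_1$ is holomorphic
for $|z|<4$. Both $MF_\rho$ and $M_1F_\rho$ are purely imaginary on $\T$, so
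this quotient is real on $\T$. It is therefore constant. Comparing constant
terms gives $M=M_1/m$, and so $s_j=mh_j\geq0$ for all $j$.
\end{proof}

\end{document}
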